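# Learning Causal Representations from Few General Environments: Algorithms and Intrinsic Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the running time of linear non-Gaussian causal representation learning with $d$ latent variables and $K$ general environments. Known efficient algorithms need $K$ to exceed every in-degree, so dense graphs require order $d$ environments. We show that the cost of using fewer is $K^{\Theta(d/K)}$. Under a condition that holds for almost all weights, our algorithm `SeqCReL` recovers every identifiable model up to surrounded-node ambiguity (SNA) in time $(eK)^{d/K}\mathrm{poly}(d,K)$. Under the randomized exponential time hypothesis, this exponent is optimal up to a constant factor. Polynomial time is therefore possible when $K=\Omega(d)$ and impossible when $K=o(d)$. Learning from $d^{1-\gamma}$ environments is NP-hard even when any two of them identify the model. Finally, random graphs escape this barrier: with edge probability $p$, all but $O(\log d)$ latent variables are recovered in polynomial time once $K>1/(1-p)$, and this threshold is sharp.

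## 1 Introduction

Causal representation learning seeks to recover latent variables, and the causal graph among them, from unstructured observations. Much of its theory assumes that each dataset comes from an intervention on one latent variable. Jin and Syrgkanis (2023) removed this assumption for linear non-Gaussian models. In their *general environments*, all mechanisms may change at once. Their algorithm `LiNGCReL` recovers the graph exactly and the variables up to SNA, which they prove to be unavoidable.

Their guarantee, like that of the later algorithm `CREATOR` (Chen et al., 2025), requires the weight vectors at each node to affinely span the space of all weights. A node with $m$ parents thus needs $m+1$ environments. Since environments are scarce, later works have tried to use fewer. They do so by recovering only the set of shifted nodes (Chen et al., 2024), or by returning to interventions that remove edges (Lee et al., 2026).

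There are two possible reasons for needing many environments. A few of them might fail to determine the model, or they might determine it in a way that no efficient algorithm can exploit. To our knowledge, the second possibility has not been examined. Our results are as follows.

- We give an algorithm for every $K\ge2$ that, for almost all weights, succeeds whenever the model is identifiable (Theorem 1). Its running time is $(eK)^{d/K}\mathrm{poly}(d,K)$. In particular, any constant fraction of $d$ environments gives polynomial time.
- We prove a matching conditional lower bound (Theorem 2). Hardness persists for models that are identifiable from any two environments. For algorithms based on rank tests, the matching bound holds unconditionally and with random weights (Theorem 3).
- For the random graphs used in the experiments of Jin and Syrgkanis, the earlier guarantees need about $pd$ environments or more. We show that a constant number recovers almost the whole model, and that $\Theta(\log d)$ are necessary and sufficient to recover all of it up to SNA. Both are achieved in polynomial time (Theorem 4).

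Related work is discussed in Appendix A, and all proofs are in Appendices B–E.

## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph on $[d]$. We write $\mathrm{pa}(i)$, $\mathrm{ch}(i)$ and $\mathrm{de}(i)$ for the parents, children and proper descendants of $i$. A bar adds $i$ to the set. In environment $k\in[K]$, the observation $x$ is generated by

$$z=A_kz+\Omega_k^{1/2}\epsilon,\qquad z=Hx. \tag{1}$$

Here $(A_k)_{ij}\ne0$ if and only if $j\to i$, and $\Omega_k$ is positive diagonal. The noise components are independent with unit variance, and at most one is Gaussian. After restricting $x$ to its span, $H$ is an invertible $d\times d$ matrix with rows $h_i$. Put

$$B_k=\Omega_k^{-1/2}(I-A_k),\qquad M_k=B_kH.$$

Independent component analysis determines each $M_k$ up to the order and signs of its rows (Comon, 1994). The rows can be matched across environments by an argument of Shimizu et al. (2006). Indeed, $M_kM_1^{-1}=B_kB_1^{-1}$ is triangular in a topological order, so only one ordering of its rows gives a diagonal without zeros.

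As in the analysis of `LiNGCReL`, we therefore take the exact matrices $M_1,\dots,M_K$ as the input. Their rows label the nodes. Row scalings play no role below, and by rescaling $z$ we assume that $B_1$ has unit diagonal.

Let $R_i\in\mathbb R^{K\times d}$ be the matrix whose $k$-th row is the $i$-th row of $B_k$. Earlier guarantees rest on the following condition.

**Assumption 1** (Node-level non-degeneracy; Jin and Syrgkanis, 2023). For every $i$, $\operatorname{rank}R_i=|\mathrm{pa}(i)|+1$.

This condition fails whenever some in-degree is at least $K$. We ask:

> *How much computation does it take to make up for the missing environments?*

## 3 Sparsest solutions and a notion of identifiability

Following Varici et al. (2023), let $\overline{\mathrm{sur}}(i)=\{j:\overline{\mathrm{ch}}(i)\subseteq\overline{\mathrm{ch}}(j)\}$ consist of $i$ and the nodes that surround it.

**Definition 1.** An invertible matrix $\hat H$ is a *solution* if the matrices $\hat B_k=M_k\hat H^{-1}$ have no zero diagonal entries and their graph $\hat{\mathcal G}$ is acyclic. This graph contains $j\to i$ when $i\neq j$ and $(\hat B_k)_{ij}\ne0$ for some $k$. A solution is *correct up to SNA* if $\hat{\mathcal G}=\mathcal G$ and $\hat h_i\in\operatorname{span}\{h_j:j\in\overline{\mathrm{sur}}(i)\}$ for all $i$.

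After relabelling, every model of the form (1) that generates the observed distributions is a solution. Solutions with superfluous edges must be excluded somehow. Jin and Syrgkanis do this by imposing Assumption 1 on the candidates. We use sparsity, which makes sense for every $K$.

**Definition 2.** The model is *identifiable* if every solution with at most as many edges as $\mathcal G$ is correct up to SNA.

We also replace Assumption 1 by a condition that can hold for every $K$.

**Assumption 2** (Edge-level non-degeneracy). For every edge $j\to i$ and every $Z\subseteq[d]\setminus\overline{\mathrm{ch}}(j)$, the subspace

$$V_{ij}(Z)=\{R_it:\ \operatorname{supp}t\subseteq\mathrm{de}(j),\ R_\ell t=0\text{ for all }\ell\in Z\}$$

either equals $\mathbb R^K$ or does not contain $R_ie_j$.

The vector $R_ie_j$ records how the edge varies across environments. The assumption says that the descendants of $j$ cannot imitate this variation unless they can imitate every variation.

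Assumption 1 implies Assumption 2, because it makes the nonzero columns of $R_i$ linearly independent. Moreover, $V_{ij}(Z)$ does not depend on the $K$ weights of $j\to i$. Hence, **for every graph and every $K$, Assumption 2 holds for almost all weights.**

For $t\in\mathbb R^d$ and $S\subseteq[d]$, define

$$N(t)=\{i:R_it\ne0\},\qquad \Gamma(S)=\bigcup_{\ell\in S}\overline{\mathrm{ch}}(\ell).$$

Nodes outside $N(t)$ are called *silent*. We always have $N(t)\subseteq\Gamma(\operatorname{supp}t)$ and $N(e_j)=\overline{\mathrm{ch}}(j)$. Given a topological order, $t$ is *admissible for $j$* if $t_j=1$ and $t$ vanishes on all earlier nodes. The next lemma splits the learning problem into one problem per node.

**Lemma 1.** *Let $K\ge2$. Suppose that $(A_k)_{ij}$ is not constant in $k$ whenever the edge $j\to i$ is the only directed path from $j$ to $i$. This holds under Assumption 2. Then:*

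*(a) The orders in which all $M_kM_1^{-1}$ are lower triangular are exactly the topological orders of $\mathcal G$.*

*(b) An invertible $\hat H$ is a solution if and only if $T=H\hat H^{-1}$ is lower triangular in some such order. The children of $j$ in $\hat{\mathcal G}$ are then $N(Te_j)\setminus\{j\}$.*

*(c) The model is identifiable if, in every such order, every $t$ admissible for any $j$ satisfies*

$$|N(t)|\le|\overline{\mathrm{ch}}(j)|\quad\Longrightarrow\quad N(t)=\Gamma(\operatorname{supp}t)=\overline{\mathrm{ch}}(j). \tag{2}$$

*Condition (2) is automatic when $j$ is a sink.*

Under Assumption 1 we have $N(t)=\Gamma(\operatorname{supp}t)$ for all $t$, so (2) holds. Our framework thus contains every linear model covered by Jin and Syrgkanis.

## 4 `SeqCReL`: an algorithm for any number of environments

By Lemma 1, it suffices to find, for each $j$, an admissible vector with few non-silent nodes. We do not know $R_i$, so we work with $\eta=B_1t$. Let $Q_i$ stack the $i$-th rows of the matrices $M_kM_1^{-1}$. Then $Q_i\eta=R_it$. In a topological order, $Q_i\eta$ depends only on $\eta_1,\dots,\eta_i$, and $\eta$ is admissible exactly when $t$ is.

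The algorithm scans the nodes in order. Each node brings one new unknown, and declaring it silent imposes $K$ equations. If these equations are redundant and yet consistent, the declaration is safe. A guess is needed only when all $K$ equations are independent, and such a guess uses up $K$ unknowns.

**Algorithm 1** (`SeqCReL`).

1. Renumber the nodes so that all $M_kM_1^{-1}$ are lower triangular.
2. For each $j$, start from $\mathcal A_j=\{e_j\}\subset\mathbb R^j$. For $i=j+1,\dots,d$, form the affine spaces
$$\mathcal A'=\mathcal A_{i-1}\times\mathbb R,\qquad\mathcal A''=\{\eta\in\mathcal A':Q_i\eta=0\}.$$
To *keep* $i$ is to set $\mathcal A_i=\mathcal A'$, and to *drop* $i$ is to set $\mathcal A_i=\mathcal A''$.
   - If $\mathcal A''$ is empty, keep $i$.
   - If it has codimension less than $K$ in $\mathcal A'$, drop $i$.
   - If it has codimension $K$, explore both choices.
3. For each $j$, choose a branch with the fewest kept nodes, and any $\eta^j\in\mathcal A_d$ on that branch.
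4. Return $\hat H=[\eta^1,\dots,\eta^d]^{-1}M_1$ and its graph.

**Theorem 1.** *Let $K\ge2$ and suppose that Assumption 2 holds. Algorithm 1 uses $(eK)^{d/K}\mathrm{poly}(d,K)$ arithmetic operations. It returns a solution in which no node has more children than it has in $\mathcal G$. If the model is identifiable, this solution is correct up to SNA.*

Each step is a Gaussian elimination on a subset of the equations $Q_i\eta=0$. For rational inputs, the same bound therefore holds for bit operations, with a polynomial in the input length.

## 5 Computational limit of learning from general environments

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$ with error at most $1/3$.

A *learner* for a class of models receives rational matrices $M_1,\dots,M_K$. For every model in the class, it must return a solution that is correct up to SNA with probability at least $2/3$.

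**Theorem 2** (Counterpart to Theorem 1). *Let $K=K(d)\ge2$ be nondecreasing and computable in time $\mathrm{poly}(d)$. Let $\mathcal C$ be the class of identifiable models that satisfy Assumption 2. Let $\mathcal C_2\subseteq\mathcal C$ consist of those that are identifiable from every pair of their environments. Under rETH there is an absolute constant $c_0>0$ such that:*

*(a) If $K=o(d)$, no learner for $\mathcal C$ runs in time $K^{c_0d/K}$ times a polynomial in the input length.*

*(b) If $K=o(d/\log d)$, no learner for $\mathcal C_2$ runs in time $2^{c_0d/K}$ times a polynomial in the input length.*

*Without assuming rETH, if $K\le d^{1-\gamma}$ for a fixed $\gamma>0$ and all large $d$, then a polynomial-time learner for $\mathcal C_2$ implies $\mathsf{NP}=\mathsf{RP}$. All statements also hold for learners that return only the labelled graph.*

Theorems 1 and 2(a) concern the same class, so its complexity is $K^{\Theta(d/K)}$ up to polynomial factors. Part (b) shows that environments remain valuable long after they have stopped adding information about the representation. The models used for (b) have no weak edges: every nonzero weight has magnitude between $1$ and $6K^2$.

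These hard models have structured weights. For random weights we prove the same exponent in a restricted model of computation. A *rank test* returns the rank of a chosen set of rows of $M_1,\dots,M_K$. Both the graph search of `LiNGCReL` and the branching decisions of Algorithm 1 can be carried out by rank tests.

**Theorem 3.** *Let $d=2n+1$ and $3\le K\le n/2$. There is a family of graphs with a common topological order such that, when the weights are drawn from any joint density:*

*(a) Each model is almost surely identifiable and satisfies Assumption 2.*

*(b) An algorithm that sees the data only through $m$ adaptive rank tests recovers a uniformly chosen member of the family with probability at most $(m+1)K^{-d/(9K)}$.*

## 6 Random causal graphs

Fix $p\in(0,1)$ and include each edge $j\to i$, $j<i$, independently with probability $p$. Given the graph, let the edge weights have a joint density. The matrices $H$ and $\Omega_k$ are arbitrary, and the learner is not told the order of the nodes. In this model a short look-ahead can replace the full search.

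**Algorithm 2** (Windowed `SeqCReL`, with window length $\Lambda$). Use Steps 1 and 4 of Algorithm 1, and build each admissible $\eta^j$ from left to right.

1. For $a=j+1,\dots,d-\Lambda$, find an extension of the current prefix that maximizes the number of silent nodes in $\{a,\dots,a+\Lambda-1\}$. Do this by trying all $2^\Lambda$ subsets. Retain only coordinate $a$.
2. Choose all remaining coordinates together, maximizing the number of silent nodes among them.

**Theorem 4.** *There are constants $C_p,c_p>0$ such that Algorithm 2 with $\Lambda=\lceil C_p\log d\rceil$ runs in time $\mathrm{poly}(d,K)$, and each of the following holds with probability tending to one as $d\to\infty$.*

*(a) If $K(1-p)>1$, the algorithm recovers $h_i$ up to scale, and $\mathrm{pa}(i)$ exactly, for all but at most $\Lambda$ nodes $i$.*

*(b) If $K>\Lambda$, the model is identifiable and the output is correct up to SNA.*

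*(c) If $K(1-p)<1$, there is a solution with graph $\mathcal G$ in which $\Omega(d)$ rows $\hat h_i$ lie outside $\operatorname{span}\{h_j:j\in\overline{\mathrm{sur}}(i)\}$.*

*(d) If $K\le c_p\log d$, the model is not identifiable.*

For example, when $p=0.4$, two environments recover all but $O(\log d)$ latent variables, although some nodes have about $0.4d$ parents.

## 7 Conclusions

Under rETH, order $d$ general environments are what efficient learning requires in the worst case, even though far fewer can identify the model. Random dense graphs show no such gap.

Our algorithms take exact inputs, and we prove no finite-sample guarantee. The instances for Theorem 2(a), unlike those for 2(b), involve exponentially small weights. For weights drawn from a density, our lower bound covers only rank tests. Extending it to all algorithms, and settling the critical case $K(1-p)=1$, remain open.

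## References

- Amaldi, E. and Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoret. Comput. Sci.* 147.
- Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.* 74.
- Chen, H., Liu, L. and Wang, Y. G. (2025). Linear causal representation learning by topological ordering, pruning, and disentanglement. arXiv:2509.22553.
- Chen, T., Bello, K., Locatello, F., Aragam, B. and Ravikumar, P. (2024). Identifying general mechanism shifts in linear causal representations. arXiv:2410.24059.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B.
- Gottlieb, L.-A. and Neylon, T. (2010). Matrix sparsification and the sparse null space problem. arXiv:1008.1498.
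- Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
- Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- Jin, J. and Syrgkanis, V. (2023). Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267.
- Lee, I., Jin, T. and Aragam, B. (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Leyes Carreno, P., Meroni, C. and Seigal, A. (2024). Linear causal disentanglement via higher-order cumulants. arXiv:2407.04605.
- Li, P. (2026). Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052.
- Ng, I., Xie, S., Dong, X., Spirtes, P. and Zhang, K. (2026). Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.
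- Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.
- Prange, E. (1962). The use of information sets in decoding cyclic codes. *IRE Trans. Inf. Theory* 8.
- Shimizu, S., Hoyer, P., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Squires, C., Seigal, A., Bhate, S. and Uhler, C. (2023). Linear causal disentanglement via interventions. arXiv:2211.16467.
- Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
- Varici, B., Acartürk, E., Shanmugam, K., Kumar, A. and Tajer, A. (2023). Score-based causal representation learning with interventions. arXiv:2301.08230.
- Wozencraft, J. (1957). Sequential decoding for reliable communication. *IRE Nat. Conv. Rec.* 5.
- Zhang, K., Xie, S., Ng, I. and Zheng, Y. (2024). Causal representation learning from multiple distributions: a general setting. arXiv:2402.05052.
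- Zhou, Y., Li, B., Hu, H.-M., Wang, H., Zhang, X. and Zhang, R. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## Appendix A. Related works

**Causal representation learning.** The closest works are Jin and Syrgkanis (2023) and Chen et al. (2025). The latter already dispenses with distinct noise distributions, but retains Assumption 1. With one soft intervention per node, Squires et al. (2023) recover the transitive closure, and Leyes Carreno et al. (2024) describe the compatible graphs through linear systems. Lemma 1(a,b) is the analogue of these facts for general environments. Sparsity is used as a selection principle by Zhang et al. (2024), and Ng et al. (2026) treat general environments under nonparametric mixing.

**Hardness with multiple environments.** Gu et al. (2025) prove NP-hardness for invariant prediction, and Zhou et al. (2026) give a conditional barrier for recovering invariant subspaces. Li (2026) reduces subset sum to deciding whether an edge can be absent. These works concern different problems from the recovery of latent causal variables.

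**Borrowed techniques.** Finding a sparsest solution is a block version of matrix sparsification (see Gottlieb and Neylon, 2010) and of the maximum feasible subsystem problem (Amaldi and Kann, 1995). Their known hardness does not supply identifiability, non-degeneracy or the dependence on $K$, which are the content of Proposition 1 below. Grouping bits into lists follows the $k$-SUM reduction of Pătraşcu and Williams (2010). Our algorithms draw on information-set decoding (Prange, 1962) and sequential decoding (Wozencraft, 1957). Lemma 2 is a standard dimension count.

## Appendix B. Auxiliary lemmas

### B.1 Proof of Lemma 1

Let $j\to i$ be the only directed path from $j$ to $i$. Then $i$ is the only descendant of $j$ in $\overline{\mathrm{pa}}(i)$, so $V_{ij}(\emptyset)=\operatorname{span}\{R_ie_i\}\ne\mathbb R^K$. Assumption 2 then says that $R_ie_j$ is not proportional to $R_ie_i$. Equivalently, $(A_k)_{ij}$ is not constant in $k$.

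(a) In a topological order, each $B_kB_1^{-1}$ is lower triangular. Conversely, up to diagonal scalings, $B_kB_1^{-1}$ equals

$$I+(A_1-A_k)(I-A_1)^{-1}.$$

For an edge as above, the $(i,j)$ entry is $(A_1-A_k)_{ij}$, which is nonzero for some $k$. Such edges generate the ancestral order.

(b) Let $\hat H$ be a solution. Since $M_kM_1^{-1}=\hat B_k\hat B_1^{-1}$, part (a) shows that a topological order of $\hat{\mathcal G}$ is also one of $\mathcal G$. In this order, $T=B_1^{-1}\hat B_1$ is lower triangular. The converse and the formula for the children follow from $\hat B_k=B_kT$.

(c) Rescale the columns of $T$ to be admissible. By (2), every node has at least as many children in $\hat{\mathcal G}$ as in $\mathcal G$. If $\hat{\mathcal G}$ has no more edges than $\mathcal G$, equality holds at every node. Then (2) gives $\hat{\mathcal G}=\mathcal G$, and $T_{\ell j}\ne0$ only if $j\in\overline{\mathrm{sur}}(\ell)$. This relation is reflexive and transitive, so the matrices supported on it form an algebra. The algebra contains $T^{-1}$, and $\hat H=T^{-1}H$.

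Finally, an admissible $t$ always has $j\in N(t)$. If $j$ is a sink and $N(t)=\{j\}$, then $B_1t=e_j=B_1e_j$, so $t=e_j$. ∎

### B.2 Random weights allow few cancellations

**Lemma 2.** *For almost all edge weights, every $t\ne0$ with support $S$ satisfies*

$$K\,|\Gamma(S)\setminus N(t)|\le|S|-1.$$

*Proof.* Fix a nonempty $S$ and a set $F\subseteq\Gamma(S)$ with $K|F|\ge|S|$. Suppose that $t$ has support $S$ and that all nodes of $F$ are silent. Each $i\in F$ has a parent $\ell(i)\in S$, since otherwise $i\in S$ and $R_it=t_iR_ie_i\ne0$.

The equations $t_i=\sum_\ell(A_k)_{i\ell}t_\ell$ express the $K|F|$ weights $(A_k)_{i,\ell(i)}$ as smooth functions of $t$ and the remaining weights. After normalizing one entry, $t$ has $|S|-1<K|F|$ free parameters. The weights therefore lie in the smooth image of a set of smaller dimension, which is null. There are finitely many pairs $(S,F)$. ∎

## Appendix C. Proof of Theorem 1

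**Running time.** Fix $j$. Along a branch, the dimension starts at zero and is increased by one fewer than $d$ times. A drop at a branching point decreases it by $K$, so a branch has at most $d/K$ such drops. Their positions determine the branch. The number of branches is therefore at most

$$\sum_{m\le d/K}\binom dm\le K^{d/K}\sum_{m=0}^d\binom dmK^{-m}\le(eK)^{d/K}.$$

**Correctness.** We show that some branch keeps exactly the children of $j$. Suppose that a branch has done so before reaching $i$. Let $Z$ be the set of non-children of $j$ strictly between $j$ and $i$. In the coordinates $t$, we have $\mathcal A'=e_j+\mathcal U$, where

$$\mathcal U=\{t\in\mathbb R^i:\ t_1=\dots=t_j=0,\ R_\ell t=0\text{ for }\ell\in Z\}.$$

If $i$ is not a child of $j$, then $e_j\in\mathcal A''$, so the algorithm explores dropping $i$.

Now let $i$ be a child of $j$. Every $t\in\mathcal U$ is supported on $\mathrm{de}(j)$. Indeed, a non-descendant $\ell$ between $j$ and $i$ belongs to $Z$, and its parents are non-descendants other than $j$. Thus $R_\ell t=0$ gives $t_\ell=0$ by induction. The rows $R_\ell$ with $\ell\le i$ do not involve later coordinates, so $R_i\mathcal U=V_{ij}(Z)$.

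If this space is $\mathbb R^K$, then $\mathcal A''$ has codimension $K$ and both choices are explored. Otherwise it does not contain $R_ie_j$, by Assumption 2, and $\mathcal A''$ is empty. In both cases the algorithm explores keeping $i$.

The selected branch thus keeps at most $|\mathrm{ch}(j)|$ nodes, and all its dropped nodes are silent. Lemma 1(b), with $T=B_1^{-1}[\eta^1,\dots,\eta^d]$, completes the proof. ∎

## Appendix D. Omitted proofs from Section 5

### D.1 Encoding a search problem in a causal model

A *list system* has unknowns $s_1,\dots,s_n$, nonempty finite lists $Y_g\subset[0,1]\cap\mathbb Q$, and nontrivial rational linear equations called *checks*. Each unknown occurs in at most three checks, and no two unknowns occur together in more than one. A *valid assignment* is a point of $\prod_gY_g$ that satisfies every check.

**Proposition 1.** *Let $2\le K_0\le K$ and $d\ge26nK$. Given a list system with lists of size at most $K_0$, a randomized algorithm outputs rational $d\times d$ matrices $M_1,\dots,M_K$ in time polynomial in $d$ and the size of the system. If the system has exactly one valid assignment $s^*$, then with probability at least $0.99$ the matrices come from a model such that:*

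*(i) either the labelled graph or any solution correct up to SNA reveals $s^*$;*

*(ii) Assumption 2 holds;*

*(iii) every set of at least $K_0$ environments identifies the model.*

*Proof.* **Construction.** Put $L=K-1$, $h=K_0-1$ and $\rho=\lceil3L/h\rceil\le4L/h$. Add to the checks a *selector* equation $s_g=y$ for each $g$ and $y\in Y_g$. Write each equation $f$, of either kind, as $\sum_ga_{fg}s_g=y_f$. Each unknown occurs in at most $K_0+3\le5h$ equations.

Choose vectors $w_k^c\in[1,2]^L$ for $k\in[K]$ and $c\in[\rho]$. For a set $\mathcal K=\{k_0<\dots<k_h\}$ of environments, let $P_c$ be the $h\times L$ matrix with rows $w^c_{k_a}-w^c_{k_0}$, $a\in[h]$. We require:

- (G1) For every $\mathcal K$, all square submatrices of the stack of $P_1,\dots,P_\rho$ are nonsingular.
- (G2) For every $c$, the points $w_1^c,\dots,w_K^c$ are affinely independent.
- (G3) For every $c$, the numbers $\langle w_k^c,\mathbf 1\rangle$, $k\in[K]$, are distinct.

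These conditions ask that $2^{O(K)}$ nonzero polynomials of degree at most $K$ do not vanish. By the Schwartz–Zippel lemma, they hold with probability at least $0.99$ when the entries are drawn from a large enough grid of $2^{O(K)}$ points.

By (G3), $P_c\mathbf 1\ne0$. By (G1), a vector $v\ne0$ with $\sigma$ nonzero entries satisfies

$$\#\{c:P_cv=0\}\le(\sigma-1)/h. \tag{3}$$

The nodes are:

- a root $r$;
- *middle* nodes $u=(g,\ell)$ for $g\in[n]$ and $\ell\in[L]$;
- five *pendants* $(u,\beta)$, $\beta\in[5]$, for each middle node;
- a *test* $(f,c)$ for each equation $f$ and each $c\in[\rho]$.

This gives at most $1+6nL+5hn\rho\le26nK$ nodes. Add isolated nodes to reach $d$. For a vector $x$ indexed by the nodes, let $x_g\in\mathbb R^L$ collect its coordinates $(g,\ell)$.

Define $M_k$ by writing the following system as $M_kx=\epsilon$. At the root and the isolated nodes $x_i=\epsilon_i$, and elsewhere

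$$
\begin{aligned}
x_u&=(k+1)x_r+\epsilon_u,\\
x_{u,\beta}&=kx_u-(k^2+\beta k)x_r+\epsilon_{u,\beta},\\
x_{f,c}&=\Big\langle w_k^c,\ \sum_ga_{fg}x_g-y_fx_r\mathbf 1\Big\rangle+\epsilon_{f,c}.
\end{aligned}\tag{4}
$$

The construction does not use $s^*$.

**The hidden model, and (i).** Set $z_g=x_g-s_g^*x_r\mathbf 1$, and $z_i=x_i$ at all other nodes. The weights leaving middle nodes are as in (4). The weights from $r$ to $u=(g,\ell)$, to $(u,\beta)$ and to $(f,c)$ become

$$k+1-s_g^*,\qquad ks_g^*-k^2-\beta k,\qquad\Big(\sum_ga_{fg}s_g^*-y_f\Big)\langle w_k^c,\mathbf 1\rangle.$$

The first two never vanish. The third vanishes for all $k$ if $s^*$ satisfies $f$, and for no $k$ otherwise. This is therefore a model of the form (1). Every edge weight is nonconstant on every $\mathcal K$; for edges into tests this follows from (G1) and (G3).

The selector tests that are not children of $r$ reveal $s^*$. Each middle node $u=(g,\ell)$ has such a test as a child, so $r$ does not surround it. Hence a correct $\hat h_u$ is proportional to $e_u-s_g^*e_r$, which also reveals $s^*$.

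**Proof of (ii).** Here $R_ie_i=\mathbf 1$, and $R_ie_j\notin\operatorname{span}\{\mathbf 1\}$ for every edge $j\to i$. Write $V=V_{ij}(Z)$. For edges entering or leaving a middle node, $V\subseteq\operatorname{span}\{\mathbf 1\}$, as required.

For an edge from $r$ to a pendant, $\mathbf 1\in V\subseteq\operatorname{span}\{\mathbf 1,(k)_{k\in[K]}\}$. If $K\ge3$, this span does not contain $R_ie_r$, which is quadratic in $k$. If $K=2$, then $V$ is $\operatorname{span}\{\mathbf 1\}$ or $\mathbb R^2$.

The remaining edges go from $r$ to a selector test $i$, say for the unknown $s_g$. When $t_r=0$, (G2) shows that a test $(f,c)$ is silent if and only if $t_{f,c}=0$ and $\sum_{g'}a_{fg'}t_{g'}=0$. These constraints act identically and separately on the $L$ coordinates. Subject to the constraints from $Z$, the vector $t_g$ therefore ranges over either $\{0\}$ or all of $\mathbb R^L$, while $t_i$ is free. By (G2), $V$ is $\operatorname{span}\{\mathbf 1\}$ or $\mathbb R^K$.

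**Proof of (iii).** A solution remains a solution, and gains no edges, when environments are discarded. It therefore suffices to verify (2) using only a set $\mathcal K$ of exactly $K_0$ environments. Only the middle nodes and the root have children.

*Middle nodes.* Let $t$ be admissible for $u=(g,\ell)$, so that $t_r=0$. Let $\sigma$ be the number of middle nodes in its support. These nodes and their pendants contribute $6\sigma$ elements to $N(t)$. Let $b\le5h$ be the number of equations containing $s_g$, so that $|\overline{\mathrm{ch}}(u)|=6+b\rho$.

A silent test $(f,c)$ must satisfy $\sum_{g'}a_{fg'}P_ct_{g'}=0$. Fix $c$ with $P_ct_g\ne0$. No selector of $s_g$ is silent in copy $c$. If a check containing $s_g$ is silent in copy $c$, it contains another unknown $s_{g'}$ with $P_ct_{g'}\ne0$. The selectors of $s_{g'}$ are then not silent in that copy. Different checks give different $g'$, so copy $c$ contributes at least $b$ tests to $N(t)$. By (3),

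$$|N(t)|\ge6\sigma+b\Big(\rho-\frac{\sigma-1}h\Big)\ge|\overline{\mathrm{ch}}(u)|+\sigma-1.$$

The hypothesis of (2) thus forces $\sigma=1$. Since edge weights are nonconstant, $N(t)$ then contains $\overline{\mathrm{ch}}(u)$, and so equals it. Every sink $i\notin\mathrm{ch}(u)$ has $0=R_it=t_i\mathbf 1$. This proves (2).

*The root.* Let $t_r=1$ and put $\xi_g=t_g+s_g^*\mathbf 1$. The root and the middle nodes are never silent. By (4), a test $(f,c)$ can be silent only if

$$P_c\Big(\sum_ga_{fg}\xi_g-y_f\mathbf 1\Big)=0. \tag{5}$$

Since $P_c\mathbf 1\ne0$, at most one selector is silent for each pair $(g,c)$.

A pendant $(u,\beta)$ can be silent only if $k\xi_u-k^2-\beta k$ is constant on $\mathcal K$. This is impossible if $K_0\ge3$. If $\mathcal K=\{k,k'\}$, it requires $\xi_u=k+k'+\beta>1$. At most one pendant of each middle node is then silent, and a group $g$ with a silent pendant has $\xi_g\ne y\mathbf 1$ for all $y\in Y_g$. By (3), such a group has at most $L+2(L-1)<3L=\rho$ silent pendants and selector tests in total.

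In all cases, then, each group has at most $\rho$ silent pendants and selector tests. Equality requires that no pendant is silent and that exactly one selector is silent in each copy. The vector $e_r$ attains equality in every group, and it also silences all check tests and isolated nodes. Any $t$ with $|N(t)|\le|N(e_r)|$ must do the same.

For each $c$, the silent selectors then define a point $y^c\in\prod_gY_g$ with $P_c\xi_g=y_g^cP_c\mathbf 1$. By (5), $y^c$ satisfies every check, so $y^c=s^*$. Thus $P_ct_g=0$ for all $c$, and (3) gives $t_g=0$. It follows that $N(t)=\overline{\mathrm{ch}}(r)$, and every sink $i\notin\mathrm{ch}(r)$ has $0=R_it=t_i\mathbf 1$. This proves (2). ∎

### D.2 Proof of Theorem 2

We use two published results.

- *Isolation* (Calabro et al., 2008). If satisfiability of 3-CNFs on $v$ variables with at most one satisfying assignment can be decided in randomized time $O(2^{\varepsilon v})$ for every $\varepsilon>0$, then the same holds for all 3-CNFs.
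- *Sparsification* (Impagliazzo et al., 2001). For every $\varepsilon>0$ there is a $C$ such that any 3-CNF on $v$ variables can be rewritten, in time $2^{\varepsilon v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\varepsilon v}$ 3-CNFs on the same variables, each with at most $Cv$ clauses.

Under rETH they give a constant $\delta'>0$ with the following property:

> $(\ast)$ No randomized algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF with $m$ clauses, with probability at least $1/2$, in time $O(2^{\delta'm})$.

Otherwise, we could sparsify a formula with at most one satisfying assignment, run such an algorithm with $\delta'=\varepsilon/C$ on each piece, and verify the answers. This would take time $2^{2\varepsilon v}\mathrm{poly}(v)$, contradicting rETH by isolation.

**A binary linear system.** Take a uniquely satisfiable 3-CNF with $m$ clauses and no variable repeated within a clause. Give each occurrence of a variable its own binary unknown, and join consecutive occurrences by equalities. For each clause, introduce binary unknowns $\alpha,\alpha'$ and require that the sum of its literals equal $1+\alpha+2\alpha'$.

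The resulting system has $\nu\le5m$ unknowns and exactly one binary solution. Each unknown occurs in at most three equations, and no two unknowns share more than one.

**List systems.** For (b), use this system with lists $\{0,1\}$ and $K_0=2$, so that $n=\nu$.

For (a), multiply the $a$-th equation by $5^a$ and add all the equations. At a binary point, each original residual is an integer of magnitude at most $4$. The single combined equation therefore has the same binary solutions. Split the unknowns into $n\le2\nu/\log_2K+1$ groups of size at most $\lfloor\log_2K\rfloor$. Let $Y_g$ list the possible contributions of group $g$ to the combined equation. After shifts and a common rescaling, the lists lie in $[0,1]$. This is a list system with one check and lists of size at most $K_0=K$. Its unique valid assignment determines the binary solution.

**Choice of dimension.** Let $\phi(d)=(d/K)\log_2K_0$. In both cases $\phi(d)/\log d\to\infty$; for (a), consider separately $K\le\sqrt d$ and $K>\sqrt d$. Since $K$ is nondecreasing, $\phi(d)\le3\phi(d-1)$.

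Take the least $d$ with $\phi(d)\ge104\nu$. Then $\phi(d)\le312\nu$ and $d=2^{o(\nu)}$. For large $\nu$ we also have $26nK\le d/2+26K\le d$, so Proposition 1 applies. A learner running in time $2^{c_0\phi(d)}\mathrm{poly}(d)$ would find the satisfying assignment with probability above $1/2$ in time $2^{1560c_0m+o(m)}$. For $c_0<\delta'/1560$, this contradicts $(\ast)$.

If $K\le d^{1-\gamma}$, the reduction for (b) has $d=\mathrm{poly}(m)$. A polynomial-time learner then solves uniquely satisfiable formulas in randomized polynomial time, which implies $\mathsf{NP}=\mathsf{RP}$ (Valiant and Vazirani, 1986). ∎

### D.3 Proof of Theorem 3

Take a root $r$, $n$ middle nodes that are children of $r$, and $n$ sinks that are children of every middle node. For a set $Z$ of sinks, the graph $\mathcal G_Z$ also has the edges $r\to i$ for all sinks $i\notin Z$. The family consists of the graphs with $|Z|=b:=\lfloor n/(K-1)\rfloor+1$. Since $n/K\le b\le3n/(2(K-1))$, its size is

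$$\binom nb\ge\Big(\frac{2(K-1)}3\Big)^{n/K}\ge K^{d/(9K)}.$$

(a) Assumption 2 holds almost surely, so we need only check (2). Let $\sigma$ be the number of middle nodes in $\operatorname{supp}t$, and let $F$ be the set of silent sinks. When $\sigma\ge1$, we apply Lemma 2 after setting $t$ to zero on the sinks outside $F$. This keeps the nodes of $F$ silent.

If $t$ is admissible for a middle node, we obtain $(K-1)|F|\le\sigma-1$. Thus $|N(t)|\ge\sigma+n-(\sigma-1)/2$, which exceeds $n+1$ unless $\sigma=1$. In that case $F=\emptyset$ and (2) holds.

If $t$ is admissible for $r$, then the root and the middle nodes are not silent. For $\sigma\ge1$ we obtain $(K-1)|F|\le\sigma\le n$, so $|F|<b$ and $|N(t)|>|\overline{\mathrm{ch}}(r)|$. For $\sigma=0$, no child of $r$ is silent, and $i\in Z$ is silent only if $t_i=0$. Again (2) holds.

(b) A set of rows of the $M_k$ has the same rank as the corresponding rows of the $B_k$. Scaling these rows by independent continuous factors gives their nonzero entries a joint density. Their rank is therefore almost surely the size of a maximum matching in their support (Edmonds, 1967). By König's theorem, the number of rows minus the rank equals

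$$\max_{J\subseteq[d]}\big(\#\{\text{queried rows supported in }J\}-|J|\big). \tag{6}$$

We compare $\mathcal G_Z$ with $\mathcal G_\emptyset$. Suppose that a query contains $q_i$ rows of sink $i$, and put $x_i=\max(q_i-1,0)\le K-1$.

Sets $J$ containing $r$ have the same value in (6) for both graphs. One of them, consisting of $r$, all middle nodes and all queried sinks, has value at least $\sum_ix_i-n-1$. If $r\notin J$, a row can be supported in $J$ only if it belongs to a sink in $Z$ and $J$ contains every middle node. The value is then at most $\sum_{i\in Z}x_i-n$.

The answers for the two graphs can therefore differ only if

$$\sum_{i\in Z}x_i-n>\max\Big(0,\ \sum_ix_i-n-1\Big).$$

This forces $x_i=0$ outside $Z$. Since $(b-1)(K-1)\le n$, it also forces $x_i>0$ throughout $Z$. Each query thus separates $\mathcal G_\emptyset$ from at most one member of the family.

Fix the algorithm's random bits and run it on the answers for $\mathcal G_\emptyset$. All but at most $m$ members of the family produce the same transcript, and the output is correct for at most one of those. Averaging over the random bits proves the bound. ∎

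## Appendix E. Proof of Theorem 4

Let $\kappa$ be the least integer with $\kappa(1-p)>1$. A *window* is a set of consecutive nodes in a topological order.

**Lemma 3.** *If $C_p$ is large enough, the following holds with probability tending to one. For every topological order, every window $W$ with $|W|\ge\Lambda$ and first node $a$, every $j$ before $a$, and every $S\subseteq W$ containing $a$,*

$$\big|(W\cap\Gamma(S))\setminus\mathrm{ch}(j)\big|>|S|/\kappa.$$

*Proof.* We use the labels under which the graph was generated. The probability that there is no path of length two from $j$ to $i>j$ is $(1-p^2)^{i-j-1}$. Hence, for a suitable $\Delta=O(\log d)$, with probability tending to one $j$ is an ancestor of $i$ whenever $i\ge j+\Delta$. On this event, the position of a node in any topological order differs from its label by less than $\Delta$.

Put $m=|W|$ and $I=\{a+2\Delta,\dots,a+m-2\Delta\}$. Then $I\subseteq W$ and $|W\setminus I|<4\Delta$. Also $j<a+\Delta$, so both $j$ and $a$ are smaller than every element of $I$.

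Choose a constant $s$ with $\theta:=(1-p)(1-(1-p)^s)>1/\kappa$, and let $\mu=\min\{p(1-p),\ \theta-1/\kappa\}$.

If $|S\cap I|\ge s$, let $S_0$ consist of the $s$ smallest elements of $S\cap I$, and let $I_2=\{i\in I:i>\max S_0\}$. Otherwise let $S_0=I_2=\emptyset$. Put $I_1=I\setminus I_2$. In both cases,

$$|S|\le4\Delta+s+|I_2|.$$

Let $X$ count the non-children of $j$ that either lie in $I_1$ and are children of $a$, or lie in $I_2$ and have a parent in $S_0$. Then $X\le|(W\cap\Gamma(S))\setminus\mathrm{ch}(j)|$.

The definition of $X$ depends only on $(j,a,m,S_0)$, for which there are at most $2d^{s+3}$ choices. For a fixed choice, $X$ is a sum of $|I|$ independent indicators, with

$$\mathbb EX=p(1-p)|I_1|+\theta|I_2|\ge\mu|I|+|I_2|/\kappa.$$

By Hoeffding's inequality, $X\ge\mu|I|/2+|I_2|/\kappa$ except with probability at most $\exp(-\mu^2|I|/2)$. Choose $C_p$ so large that $\mu^2|I|/2\ge(s+4)\log d$ and $\mu|I|/2>4\Delta+s$. A union bound completes the proof. ∎

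For parts (a) and (b), we have $K\ge\kappa$, and we assume the conclusions of Lemmas 2 and 3. Fix any topological order. Let $t\neq e_j$ be admissible for $j$, and let $a$ be the first node after $j$ with $t_a\ne0$. We claim that every window $W$ that starts at $a$ and has length at least $\Lambda$ satisfies

$$|N(t)\cap W|>|\mathrm{ch}(j)\cap W|. \tag{7}$$

To see this, set $t$ to zero after $W$, which does not change $N(t)\cap W$. Its support becomes $\{j\}\cup S$ with $a\in S\subseteq W$. By Lemma 2, at most $|S|/K$ nodes of $\mathrm{ch}(j)\cup\Gamma(S)$ are silent. Lemma 3 now gives (7).

**Proof of (a).** Since $B_1$ is lower triangular, a prefix of $\eta=B_1t$ determines the same prefix of $t$, and conversely. Suppose that Algorithm 2 has chosen the prefix of $t=e_j$ before position $a$. The vector $e_j$ is an available extension, and by (7) every extension with $t_a\ne0$ is strictly worse. Hence the algorithm chooses $t_a=0$.

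By induction, the first $d-\Lambda$ rows of $T$ are those of the identity. For these nodes, the rows of $\hat H=T^{-1}H$ and $\hat B_k=B_kT$ equal those of $H$ and $B_k$.

**Proof of (b).** Let $t\ne e_j$ be admissible for $j$, with $|N(t)|\le|\overline{\mathrm{ch}}(j)|$, and define $a$ as above. Before $a$, the sets $N(t)$ and $\overline{\mathrm{ch}}(j)$ agree. By (7), the final segment starting at $a$ must therefore have fewer than $\Lambda$ nodes. Thus $|\operatorname{supp}t|-1<K$, and Lemma 2 gives

$$N(t)=\Gamma(\operatorname{supp}t)\supseteq\overline{\mathrm{ch}}(j).$$

This proves (2), so the model is identifiable. In the last step of Algorithm 2, $e_j$ is still an available extension. The output therefore has no more edges than $\mathcal G$, and so it is correct up to SNA.

**Proof of (c).** With probability tending to one, node $1$ has $(1-p+o(1))d$ non-children. The space

$$\{t:\ t_1=0,\ R_it=0\text{ for all }i\notin\overline{\mathrm{ch}}(1)\}$$

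then has dimension at least $(1-K(1-p)-o(1))d$. It contains a vector $t$ with at least that many nonzero entries.

For small $\lambda\ne0$, the matrix $T=I+\lambda te_1^\top$ gives a solution with graph $\mathcal G$ and rows $\hat h_i=h_i-\lambda t_ih_1$. Node $1$ surrounds $i>1$ with probability at most $(1-p(1-p))^{d-i}$, so it surrounds only $O(1)$ nodes in expectation. Hence, with probability tending to one, $\Omega(d)$ of these rows lie outside their permitted spans.

**Proof of (d).** Let $U$ consist of the last $m=\lfloor\log d/(2\log(1/p))\rfloor$ nodes. Each $j\le d/2$ is a parent of all of $U$ independently, with probability at least $d^{-1/2}$. With probability tending to one, such a $j$ exists and node $d$ has at least $pm/2$ parents in $U$.

If $K\le pm/2$, the corresponding columns of $R_d$ almost surely span $\mathbb R^K$. There is then a vector $t'$ supported on $U$ with $R_d(e_j+t')=0$. Since $\Gamma(U)=U\subseteq\mathrm{ch}(j)$,

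$$N(e_j+t')\subseteq\overline{\mathrm{ch}}(j)\setminus\{d\}.$$

Replacing the $j$-th column of the identity by $e_j+t'$ gives a solution with fewer edges than $\mathcal G$. ∎
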